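\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,a4wide,babel}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Identification of monotone operators in locally convex spaces
by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Voisei's theorem that, over an algebraically open
subset $V$ of a locally convex space, maximal monotonicity is equivalent to
$V$-representability together with the negative-infimum condition on $V$. The
main step takes one affine minorant of the given representative and completes
a square. No conjugate functions, derivatives, subdifferentials, or maximal
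extensions are used.
\end{abstract}

\section{Introduction and preliminaries}

This note gives an elementary proof of the main result of \cite{V16}, the
localized characterization of maximal monotonicity \cite[Theorem 19]{V16},
under its original hypotheses. That result is Theorem \ref{main} below.

In 2006 Voisei \cite[Theorem 2.3]{V06} showed that the maximal monotone
operators are exactly the representable operators of negative-infimum (NI)
type. He simplified the argument in \cite[Theorem 3.4]{V08}, and in \cite{V16}
he localized the statement to algebraically open sets. The local statement
also characterizes the operators of type (FPV). According to the recent
counterexamples to Rockafellar's sum conjecture by Yang \cite{Y} and Bo\c{t}
\cite{B}, these form a proper subclass of the maximal monotone operators.

The proofs in \cite{V08,V16} pass through a canonical function, the lower
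semicontinuous convex hull $\psi$ of the coupling restricted to the graph. One
shows that $\psi$ majorizes both the coupling and the Fitzpatrick function
$\varphi$, and that $\psi$ represents the operator if any function does. One
then differentiates $\varphi$ at a monotonically related point $z$ to find
$z\in\partial\varphi(z)$. The Fenchel--Young equality and the biconjugate
formula carry this information back to $\psi$. The related arguments for
abstract quadratic forms in \cite[Section 3]{GMS} and \cite[Lemma 3.2]{S14}
also work with conjugates.

We bypass this chain by working with whichever representative is given. A
monotonically related point outside the graph yields two lower bounds for the
coupling, and a convex combination of them contradicts the NI condition.
Besides the definitions, the proof needs only the identity (\ref{square}) and
the separation fact (S) below. The ideas that it shares with earlier work are
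credited where they occur and in Section 4.

Section 2 recalls the notions involved and two immediate relations between
them. Section 3 proves the theorem and deduces the characterizations of
identifiable operators in \cite[Theorems 23, 25]{V16}. Section 4 comments on
the proof.

\medskip

In what follows $(X,\tau)$ is a real Hausdorff locally convex space (LCS) with
dual $X^*$. The space $Z:=X\times X^*$ carries the product of $\tau$ and the
weak-star topology. For $z=(x,x^*)$ and $w=(y,y^*)$ put
\[
c(z):=\langle x,x^*\rangle,\qquad
z\cdot w:=\langle x,y^*\rangle+\langle y,x^*\rangle .
\]
Then $c(-z)=c(z)$ and
\begin{equation}\label{square}
c(z+tw)=c(z)+t\,z\cdot w+t^2c(w),\qquad z,w\in Z,\ t\in\mathbb{R}.
\end{equation}

Let $\Gamma(Z)$ be the class of proper convex lower semicontinuous (lsc)
functions $Z\to\mathbb{R}\cup\{+\infty\}$. We write
$\mathscr{R}:=\{h\in\Gamma(Z)\mid h\ge c\}$ and
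$[h=c]:=\{z\in Z\mid h(z)=c(z)\}$. A proper convex lsc function on a LCS is the
supremum of its continuous affine minorants
\cite[Chapter I, Proposition 3.1]{ET}, and the continuous linear functionals
on $Z$ are the maps $u\mapsto u\cdot v$ with $v\in Z$. In particular:
\begin{itemize}
\item[(S)] If $g\in\Gamma(Z)$ and $g(0)>0$, then there are $\varepsilon>0$ and
$v\in Z$ such that $g(u)\ge\varepsilon+u\cdot v$ for all $u\in Z$.
\end{itemize}

We regard an operator $T:X\rightrightarrows X^*$ as a subset of $Z$. Its domain
is $D(T)$, and $T|_V:=T\cap(V\times X^*)$ for $V\subset X$. For a non-empty
$S\subset Z$, the set of points \emph{monotonically related} to $S$ is
\[
S^+:=\{z\in Z\mid c(w-z)\ge0\ \text{for all}\ w\in S\}.
\]
Thus $S$ is \emph{monotone} iff $S\subset S^+$, and \emph{maximal monotone} iff
$S=S^+$. The \emph{Fitzpatrick function} \cite{F} of $S$ is
\begin{equation}\label{fitz}
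\varphi_S(z):=\sup_{w\in S}\{z\cdot w-c(w)\}=c(z)-\inf_{w\in S}c(w-z).
\end{equation}
It is convex and lsc, being a supremum of continuous affine functions.

A set $V\subset X$ is \emph{algebraically open} if, for all $x\in V$ and
$y\in X$, we have $x+ty\in V$ for all sufficiently small $t>0$. Such a set
need be neither open nor convex.

\section{Definitions and properties}

The following notions are those of \cite[Section 2]{V16}.

\begin{definition}\label{def}\upshape
Let $T:X\rightrightarrows X^*$ and let $V\subset X$ meet $D(T)$. We say that
\begin{itemize}
\item $V$ \emph{identifies} $T$ if $(T|_V)^+\cap(V\times X^*)\subset T$;
\item $V$ \emph{locates} $T$ if
$(T|_V)^+\cap(V\times X^*)\subset D(T)\times X^*$;
\item $T$ is \emph{$V$-NI} if $\varphi_{T|_V}\ge c$ on $V\times X^*$, that is,
\begin{equation}\label{NI}
\inf_{w\in T|_V}c(w-z)\le0\qquad\text{for all }z\in V\times X^*;
\end{equation}
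\item $T$ is \emph{$V$-representable} if $[h=c]\cap(V\times X^*)=T|_V$ for some
$h\in\mathscr{R}$, called a \emph{$V$-representative} of $T$.
\end{itemize}
The prefix ``$V$-'' is dropped when $V=X$.
\end{definition}

The next two facts are well known (see \cite[Proposition 4]{P} and
\cite[Theorem 13]{V16}). We include their proofs so that no result on monotone
operators has to be quoted.

\begin{lemma}\label{easy}
Let $X$ be a LCS, let $T:X\rightrightarrows X^*$, and let $V\subset X$ meet
$D(T)$.

\emph{(a)} If $T$ is $V$-representable, then $T|_V$ is monotone.

\emph{(b)} If $V$ locates $T$, then $T$ is $V$-NI.
\end{lemma}

\begin{proof}
(a) Let $h$ be a $V$-representative, $w,w'\in T|_V$, and $m:=\frac12(w+w')$.
By (\ref{square}),
\[
\tfrac14c(w-w')=\tfrac12c(w)+\tfrac12c(w')-c(m)
\ge\tfrac12h(w)+\tfrac12h(w')-h(m)\ge0 .
\]

(b) Suppose that the infimum in (\ref{NI}) is positive at
$z=(x,x^*)\in V\times X^*$. Then $z\in(T|_V)^+$, so there is a point
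$w=(x,y^*)\in T|_V$. But $c(w-z)=0$, a contradiction.
\end{proof}

\section{Characterizations}

The following lemma is the main step.

\begin{lemma}\label{key}
Let $X$ be a LCS, let $T:X\rightrightarrows X^*$, and let $V\subset X$ be
algebraically open and meet $D(T)$. Assume that $T$ is $V$-NI. If
$h\in\Gamma(Z)$ and $h\le c$ on $T|_V$, then $h\le c$ on
$(T|_V)^+\cap(V\times X^*)$.
\end{lemma}

\begin{proof}
Suppose that $z\in(T|_V)^+\cap(V\times X^*)$ and $h(z)>c(z)$. Take
$\varepsilon>0$ and $v\in Z$ as in (S) for the function
$g(u):=h(z+u)-c(z)-z\cdot u$. For every $w\in T|_V$, the vector $u:=w-z$
satisfies
\[
c(u)\ge0\qquad\text{and}\qquad
c(u)=c(w)-c(z)-z\cdot u\ge g(u)\ge\varepsilon+u\cdot v .
\]
Hence $c(u)\ge t(\varepsilon+u\cdot v)$ for $0<t<1$. Completing the square
gives
\begin{equation}\label{gain}
c\big(w-(z+tv)\big)=c(u)-t\,u\cdot v+t^2c(v)\ge t\varepsilon+t^2c(v).
\end{equation}
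The right-hand side does not depend on $w$. For small $t>0$ it is positive and
$z+tv\in V\times X^*$, which contradicts (\ref{NI}) at the point $z+tv$.
\end{proof}

\begin{theorem}[{Voisei \cite[Theorem 19]{V16}}]\label{main}
Let $X$ be a LCS, let $T:X\rightrightarrows X^*$, and let $V\subset X$ meet
$D(T)$. Each of the following conditions implies the next one:

\medskip

\emph{(i)} $T|_V$ is monotone and $V$ identifies $T$;

\emph{(ii)} $T$ is $V$-representable and $V$ locates $T$;

\emph{(iii)} $T$ is $V$-representable and $V$-NI.

\medskip

\noindent When $V$ is algebraically open, the three conditions are equivalent.
\end{theorem}

\begin{proof}
Write $S:=T|_V$.

(i) $\Rightarrow$ (ii) Condition (i) says that $S^+\cap(V\times X^*)=S$, so $V$
locates $T$. Consider the convex lsc function
\[
h(z):=\varphi_{S^+}(z)=c(z)-\inf_{w\in S^+}c(w-z).
\]
If $z\in S^+$, the choice $w=z$ gives $h(z)\ge c(z)$. If $z\notin S^+$, some
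$w\in S\subset S^+$ has $c(w-z)<0$, so $h(z)>c(z)$. If $z\in S$, every
$w\in S^+$ has $c(w-z)\ge0$, so $h(z)\le c(z)$. Thus $h\in\mathscr{R}$ and
$S\subset[h=c]\subset S^+$. Intersecting with $V\times X^*$ shows that $h$ is a
$V$-representative of $T$.

(ii) $\Rightarrow$ (iii) This is Lemma \ref{easy}(b).

(iii) $\Rightarrow$ (i) Let $V$ be algebraically open and let $h$ be a
$V$-representative of $T$. By Lemma \ref{easy}(a), $S$ is monotone. If
$z\in S^+\cap(V\times X^*)$, then Lemma \ref{key} and $h\ge c$ give
$h(z)=c(z)$, so $z\in S$.
\end{proof}

The choice $V=X$ gives the global theorem.

\begin{corollary}[{\cite[Theorem 2.3]{V06}, \cite[Theorem 20]{V16}}]\label{global}
An operator on a LCS is maximal monotone iff it is representable and NI.
\end{corollary}

The rest of this section derives the characterizations in which $V$ varies.

\begin{definition}[\cite{V16}]\upshape
A non-empty operator $T$ is \emph{identifiable}, \emph{locatable}, or
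\emph{locally-NI} if the corresponding property of Definition \ref{def} holds
for every open convex $V$ that meets $D(T)$.

Let $\psi_T$ be the greatest convex lsc function on $Z$ that is at most $c$ on
$T$. We call $T$ \emph{low-representable} if, whenever $(x,x^*)\in[\psi_T=c]$,
$T$ is $W$-representable for some neighborhood $W$ of $x$.
\end{definition}

In a Banach space the monotone identifiable operators are those of type (FPV).
To deal with low-representability we must know that small neighborhoods meet
$D(T)$. For this we use a thin tube around a segment, a device taken from the
proofs that $\overline{D(T)}$ is convex in \cite[Theorem 44.2]{S08} and
\cite[Theorem 9]{V16}.

\begin{lemma}\label{tube}
Let $X$ be a LCS and let $T:X\rightrightarrows X^*$ be non-empty and
locally-NI. If $(x,x^*)\in T^+$, then $x\in\overline{D(T)}$.
\end{lemma}

\begin{proof}
Otherwise $(x+U+U)\cap D(T)=\emptyset$ for some open convex neighborhood $U$ of
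$0$. Choose $y\in D(T)$, then $p\in X^*$ with $\langle y-x,p\rangle=1$, and
$\delta>0$ with $2\delta(y-x)\in U$. The set
\[
V:=\{x+s(y-x)+b\mid 0\le s\le1,\ b\in U,\ \langle b,p\rangle>-\delta\}
\]
is open and convex, and it contains $x$ and $y$. Let $(a,a^*)\in T|_V$ and
write $a=x+s(y-x)+b$ as above. Since $a\notin x+U+U$, we have $s>2\delta$.
Therefore
\[
\langle a-x,a^*-(x^*-p)\rangle\ge\langle a-x,p\rangle
=s+\langle b,p\rangle>\delta .
\]
This contradicts (\ref{NI}) at $(x,x^*-p)$.
\end{proof}

\begin{theorem}[{\cite[Theorems 23, 25]{V16}}]\label{fpv}
Let $X$ be a LCS. For a non-empty $T:X\rightrightarrows X^*$ these conditions
are equivalent:

\medskip

\emph{(i)} $T$ is monotone and identifiable;

\emph{(ii)} $T$ is representable and locatable;

\emph{(iii)} $T$ is representable and locally-NI;

\emph{(iv)} $T$ is monotone, low-representable, and locatable;

\emph{(v)} $T$ is monotone, low-representable, and locally-NI.
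\end{theorem}

\begin{proof}
A representative of $T$ is a $V$-representative for every $V$ that meets
$D(T)$. So Theorem \ref{main}, applied to all such open convex $V$ (including
$X$), shows that (i), (ii), and (iii) are equivalent. A representable operator
is low-representable (take $W=X$), and it is monotone by Lemma \ref{easy}(a).
Hence (ii) $\Rightarrow$ (iv). Lemma \ref{easy}(b) gives
(iv) $\Rightarrow$ (v).

(v) $\Rightarrow$ (iii) By Corollary \ref{global} it is enough to show that
every $z=(x,x^*)\in T^+$ lies in $T$. Monotonicity gives $\varphi_T\le c$ on
$T$, so $\psi_T\ge\varphi_T$. Also $\varphi_T\ge c$, because $T$ is NI. Thus
$\psi_T\in\mathscr{R}$, and Lemma \ref{key} with $V=X$ gives $\psi_T(z)=c(z)$.
Consequently $T$ is $W$-representable for some neighborhood $W$ of $x$. Take an
open convex $V$ with $x\in V\subset W$. By Lemma \ref{tube}, $V$ meets $D(T)$,
so $T$ is $V$-representable and $V$-NI. By Theorem \ref{main}, $V$ identifies
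$T$. Since $z\in(T|_V)^+\cap(V\times X^*)$, we get $z\in T$.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Theorems \ref{main} and \ref{fpv} are Voisei's; the contribution of this
note is the shorter route to them. The idea behind (\ref{gain}), that a gain of
order $t$ outweighs a loss of order $t^2$, also underlies the differentiation
step in \cite[Theorem 3.4]{V08} and \cite[Lemma 1, Theorem 19]{V16}, as well as
\cite[Lemma 3.2]{S14}. Fact (S) is the separation statement behind the
biconjugate formula used in \cite{V08,V16}. The saving comes from separating
first and perturbing afterwards. Then one direction $v$ and one value of $t$
suffice, and $\psi_{T|_V}$ never enters the proof of Theorem \ref{main}. This
removes the bound $\psi_{T|_V}\ge\max\{\varphi_{T|_V},c\}$, the conjugacy
between these two functions, and the auxiliary results
\cite[Lemma 1, Theorem 16]{V16}.

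\item The function $h=\varphi_{S^+}$ in the proof of Theorem \ref{main} has
$[h=c]=S^{++}$. The monotone polar $S^+$ and the representability of $S^{++}$
go back to Mart\'{\i}nez-Legaz and Svaiter \cite{MS}; see also \cite{BMS}.

\item Lemma \ref{key} consists of one separation and one small displacement,
and the hypothesis that permits each of them is needed. In the non-locally
convex space $X=L^p[0,1]$, $0<p<1$, we have $X^*=\{0\}$ and $c=0$. There
$T=\{(0,0)\}$ is NI and is represented by its indicator function, but it is not
maximal monotone. Next let $X=\mathbb{R}$, $T=\mathbb{R}\times\{0\}$, and
$V=[0,1]$, which is not algebraically open. Conditions (ii) and (iii) of
Theorem \ref{main} hold, again with the indicator function of $T$ as
representative. Condition (i) fails, since $(0,-1)\in(T|_V)^+\setminus T$.
\end{enumerate}

\end{document}
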